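# Convex Duality between Divergence Minimization and Statistical Inference at the Optimal Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altun and Smola showed that minimizing a divergence, with moments matched up to a tolerance $\epsilon$ in a Banach norm, is dual to norm-penalized inference. Their theorem assumes a constraint qualification, and for $m$ observations they take $\epsilon$ of order $m^{-1/2}$. We prove that the duality holds at much smaller tolerances, together with bounds on the norm and risk of the dual solution. For every norm in dimension $d$, the smallest admissible tolerance is $\beta/m$ up to a factor polylogarithmic in $d$, where $\beta$ is a geometric invariant of the norm. For all $\ell_s$ norms we determine it up to absolute constants. At this tolerance, approximate maximum entropy is maximum a posteriori estimation under a prior independent of $m$. It is minimax optimal among estimators in the exponential family, up to the same factors, with no assumption on the Fisher information. The upper bounds come from a comparison with least squares that holds in every separable Banach space.

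## 1 Introduction

Maximum entropy estimates are seldom required to match the data exactly. Altun and Smola [2, Lemma 5 and Theorem 7] showed that, under a constraint qualification, the relaxed problem

$$\underset{r}{\text{minimize}}\ f(r)\quad\text{subject to}\quad \|\mathbf E_r\psi-b\|\le\epsilon$$

is dual to inference with the penalty $\epsilon\|\phi\|$. For Shannon entropy the dual is maximum a posteriori (MAP) estimation. They choose $\epsilon$ large enough for the true distribution to be feasible, which means order $m^{-1/2}$ for $m$ observations. How small can $\epsilon$ be if the duality is to hold and its solution is to be a good estimate?

Our starting point is that the true distribution need not be feasible. It suffices that a slight reweighting of it is. For features of diameter $R$ and a fixed confidence level, this gives the following results.

- In every separable Banach space, the duality holds at the tolerance needed by the corresponding least squares problem, plus an explicit correction. One event serves all divergences of bounded curvature.
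- For every $d$-dimensional norm, a tolerance of order $R\beta\log^4(2d)/m$ suffices, and one below $R\beta/(80m)$ does not. The invariant $\beta\in[1,d]$ measures how well the space contains copies of $\ell_1^k$.
- For $\ell_s^d$, the threshold is $Rd^{1/\min(s,2)}/m$ up to absolute constants, uniformly in $1\le s\le\infty$.
- If the true parameter has norm at most $B$, the MAP estimate has Kullback–Leibler risk of order $(d+BR\beta)/m$, up to the same factors. For large $m$, no estimator with values in the exponential family does better.

For example, take $d$ features with values in $[0,1]$ and box constraints, so that the dual is $\ell_1$-penalized likelihood. The usual tolerance $\sqrt{\log d/m}$ gives risk $B\sqrt{\log d/m}$. We show that the tolerance $\sqrt d/m$ gives risk $(d+B\sqrt d)/m$, which is optimal for $m\gtrsim\max\{d,d^2/B^2\}$.

**Related work** Duality under a Slater condition is classical [5]. The question here is when that condition holds for sampled data, and what it then implies. Dudík, Phillips and Schapire [8] treat general convex relaxations of maximum entropy, with risk bounds of order $m^{-1/2}$.

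Faster rates have been derived from self-concordance [3]. The closest result is that of Marteau-Ferey et al. [13], for squared Hilbert norm penalties. It gives risk $\lambda B^2+d_\lambda/m$ provided $m\gtrsim R^2d_\lambda/\lambda$, where $d_\lambda$ is the effective dimension. Without spectral information, this is $d(1+B^2R^2)/m$ in dimension $d$. The rates in [7, 16] require regularity of the design. For logistic regression, estimators outside the model attain fast rates even under misspecification [9, 15], while estimators inside it suffer exponential constants [11]. Our oracle inequality, unlike those of [8, 13], has a leading constant larger than one.

On the feasibility side, Hayakawa [10] showed that the mean of a bounded vector in Euclidean space lies within $O(Rd/m)$ of the convex hull of a sample. We need arbitrary norms, weights close to one, and reweightings of the population as well as of the sample.

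Our proofs use the Maurey–Pisier inequality [17], offset symmetrization [12] and localization [4]. The recursion for $\ell_s$ norms is modelled on partial colouring in discrepancy theory [18, 21].

## 2 Fenchel Duality and Witnesses

Let $\mathcal B\ne\{0\}$ be a separable real Banach space and $U$ the unit ball of $\mathcal B^*$. Let $\psi:\mathcal T\to\mathcal B$ be measurable, with $\|\psi(t)-\psi(t')\|\le R$ for all $t,t'$. A *divergence* is any convex function $f$ from the probability measures on $\mathcal T$ to $[0,\infty]$. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants, which may change between occurrences.

**Problem 1 (Primal and dual).** *For $b\in\mathcal B$ and $\epsilon>0$, the primal value and the dual objective are*

$$P(b)=\inf\{f(r):\|\mathbf E_r\psi-b\|\le\epsilon\},\qquad \mathcal D(\phi)=\langle\phi,b\rangle-F(\phi)-\epsilon\|\phi\|,$$

*where $\phi\in\mathcal B^*$ and $F(\phi)=\sup_r\{\langle\phi,\mathbf E_r\psi\rangle-f(r)\}$.*

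Given $p_0$ with $f(p_0)<\infty$, we measure the quality of $\phi$ by the Fenchel gap

$$G(\phi)=f(p_0)+F(\phi)-\langle\phi,\mathbf E_{p_0}\psi\rangle\in[0,\infty).$$

Up to an additive constant, this is the unpenalized dual loss on the moments of $p_0$.

**Definition 2 (Curvature).** *The divergence $f$ has curvature at most $\kappa$ at $p_0$ if $f(p_0)<\infty$ and*

$$f((1+v)p_0)+f((1-v)p_0)-2f(p_0)\le\kappa\,\mathbf E_{p_0}v^2$$

*for all measurable $v$ with $\mathbf E_{p_0}v=0$ and $\|v\|_\infty\le1/2$.*

**Definition 3 (Witness).** *Let $0<\eta\le1/2$. An $(\eta,\Delta,\epsilon_0)$-witness for $(p_0,b)$ is a measurable function $v$ with*

$$\mathbf E_{p_0}v=0,\qquad \|v\|_\infty\le\eta/2,\qquad \mathbf E_{p_0}v^2\le\Delta,\qquad \|\mathbf E_{p_0}[(1+v)\psi]-b\|\le\epsilon_0 .$$

A witness does not depend on $f$. It takes the place of the constraint qualification, and it also controls the solution.

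**Lemma 4 (Duality with a witness).** *Suppose such a witness exists, $f$ has curvature at most $\kappa$ at $p_0$, and $\epsilon>\epsilon_0$. Then*

$$P(b)=\max_{\phi\in\mathcal B^*}\mathcal D(\phi)<\infty. \tag{1}$$

*For every maximizer $\hat\phi$ and every $\phi\in\mathcal B^*$,*

$$(1-\eta)G(\hat\phi)+(\epsilon-\epsilon_0)\|\hat\phi\|\le(1+\eta)G(\phi)+(\epsilon+\epsilon_0)\|\phi\|+\kappa\Delta/\eta, \tag{2}$$

$$\big|P(b)-f(p_0)-\langle\phi,b-\mathbf E_{p_0}\psi\rangle\big|\le G(\phi)+\epsilon\|\phi\|+\kappa\Delta/\eta. \tag{3}$$

**Proof** The function $P$ is convex and nonnegative. On the ball of radius $\epsilon-\epsilon_0$ around $b$ it is at most $f((1+v)p_0)<\infty$. Hence it is continuous and subdifferentiable at $b$. Its conjugate is $F+\epsilon\|\cdot\|$, which gives (1).

Put $\xi=b-\mathbf E_{p_0}\psi$ and $y=\mathbf E_{p_0}[v\psi]$, so that $\|\xi-y\|\le\epsilon_0$. Testing the supremum defining $F$ at $r_\pm=(1\pm v/\eta)p_0$ gives

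$$\langle\hat\phi,y\rangle/\eta\le G(\hat\phi)+f(r_+)-f(p_0),\qquad -\langle\phi,y\rangle/\eta\le G(\phi)+f(r_-)-f(p_0).$$

Adding these and using the curvature bound, we obtain

$$\langle\hat\phi-\phi,\xi\rangle\le\eta\big(G(\hat\phi)+G(\phi)\big)+\epsilon_0(\|\hat\phi\|+\|\phi\|)+\kappa\Delta/\eta. \tag{4}$$

Now $\mathcal D(\phi)=f(p_0)+\langle\phi,\xi\rangle-G(\phi)-\epsilon\|\phi\|$. So (2) follows from (4) and $\mathcal D(\hat\phi)\ge\mathcal D(\phi)$. The lower estimate in (3) is $P(b)\ge\mathcal D(\phi)$. The upper estimate follows by inserting (4) into $P(b)=\mathcal D(\hat\phi)$. ■

## 3 Divergence Minimization on Sampled Data

Let $t_1,\dots,t_m$ be independent with law $p$, and let $p_m$ be their empirical measure. We consider two problems.

- *Estimation:* $(p_0,b)=(p,\mathbf E_{p_m}\psi)$. This is the setting of [2].
- *Reweighting:* $(p_0,b)=(p_m,\mathbf E_p\psi)$. Here the sample serves as the reference measure.

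Put $X_i=\psi(t_i)-\mathbf E_p\psi$ and $X=(X_1,\dots,X_m)$, so that $\|X_i\|\le R$. For $x\in\mathcal B^k$ and $z\in\mathbb R^k$, write $xz=\sum_iz_ix_i$. Throughout, $g$ is a standard Gaussian vector independent of the sample.

**Definition 5 (Least squares budget).** *A pair $\tau\ge0$, $D>0$ is a budget if some measurable $w=w(X,g)\in\mathbb R^m$ satisfies $\mathbf E\|X(g-w)\|\le\tau$ and $\mathbf E|w|^2\le D$.*

No bound is imposed on individual coordinates of $w$. Taking $w=0$ makes $\tau/m$ the Gaussian average of the features, the analogue of the tolerance in [2]. In dimension $d$, projecting $g$ onto $(\ker X)^\perp$ gives the budget $(0,d)$.

**Definition 6 (Invariants of the norm).** *Let $\gamma(k)$ be the supremum of $\mathbf E\|xg\|$ over all $x_1,\dots,x_k$ in the unit ball. Call such vectors $\theta$-independent if $\|xz\|\ge\theta\|z\|_1$ for all $z$. If $\dim\mathcal B=d$, let $\beta$ be the largest value of $k\theta$ over all $\theta$-independent families of any size $k$.*

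We have $1\le\beta\le d$, and the maximum is attained by compactness. For $\ell_s^d$ we write $\nu=1/\min(s,2)$. Our main result follows.

**Theorem 7 (Duality at small tolerance).** *Let $\eta,\delta\in(0,1/2]$ and $L=\log(2/\delta)$. Choose $D$ and $\Gamma$ in one of the following ways.*

*a) For any $\mathcal B$ and any budget $(\tau,D)$, let $\Gamma=\tau+R\,\gamma(\lceil D/\eta^2\rceil)$.*

*b) If $\dim\mathcal B=d$, let $D=d$ and $\Gamma=R\beta\eta^{-2}\log^4(2d/\eta)$.*

*c) If $\mathcal B=\ell_s^d$ with $1\le s\le\infty$, let $D=d$ and $\Gamma=R(d/\eta^2)^\nu$.*

*With a suitable absolute constant $C_0$, put*

$$\epsilon_0=C_0\,\frac{\Gamma+RL/\eta}{m},\qquad \Delta=C_0\,\frac{D+L}{m}.$$

*Then, with probability at least $1-\delta$, both the estimation and the reweighting problem have an $(\eta,\Delta,\epsilon_0)$-witness. On this event, the duality (1) and the bounds (2) and (3) hold for every $\epsilon>\epsilon_0$, every $\kappa$, and every divergence of curvature at most $\kappa$ at $p_0$.*

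We prove the theorem in Section 4 and show that it is sharp in Section 5.

### 3.1 Csiszár and Bregman Divergences

Let $q$ be a probability measure and $h$ a convex function with $h(1)=0$. The Csiszár divergence is $f(r)=\int h(dr/dq)\,dq$ for $r\ll q$, and $\infty$ otherwise. Suppose $f(p_0)<\infty$. By Taylor's theorem, the curvature is at most the supremum of $y\,h''(y')$ over the positive values $y$ of $dp_0/dq$ and $y'\in[y/2,3y/2]$, provided $h$ is twice differentiable there.

This covers Tsallis divergences of order above one when $dp_0/dq$ is bounded. In the reweighting problem with $q=p_m$, it covers every $h$ that is $C^2$ on $[1/2,3/2]$. A Bregman divergence differs from its generator by an affine function, so the two have the same curvature.

### 3.2 MAP Estimation via KL Divergence

For $f=KL(\cdot\|q)$ we may take $\kappa=2$ wherever $f$ is finite, since $(1+v)\log(1+v)+(1-v)\log(1-v)\le2v^2$. Moreover,

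$$F(\phi)=\log\int e^{\langle\phi,\psi\rangle}dq,\qquad G(\phi)=KL(p_0\|p_\phi),\qquad\text{where } p_\phi=e^{\langle\phi,\psi\rangle-F(\phi)}q .$$

**Corollary 8 (Risk of approximate maximum entropy).** *In the estimation problem, let $KL(p\|q)<\infty$, $\eta=1/2$ and $\epsilon=2\epsilon_0$. With probability at least $1-\delta$, the primal is solved by $p_{\hat\phi}$, where $\hat\phi$ maximizes $e^{-m\epsilon\|\phi\|}\prod_i(dp_\phi/dq)(t_i)$, and*

$$KL(p\|p_{\hat\phi})+\epsilon\|\hat\phi\|\le3\inf_\phi\big\{KL(p\|p_\phi)+\epsilon\|\phi\|\big\}+8\Delta. \tag{5}$$

**Proof** The logarithm of the function being maximized is $m\mathcal D(\phi)$, and (5) is (2). Let $e=b-\mathbf E_{p_{\hat\phi}}\psi$. The directional derivatives of $\mathcal D$ at $\hat\phi$ are nonpositive. This gives $\|e\|\le\epsilon$ and, in the directions $\pm\hat\phi$, the equality $\langle\hat\phi,e\rangle=\epsilon\|\hat\phi\|$. So $p_{\hat\phi}$ is feasible and $KL(p_{\hat\phi}\|q)=\mathcal D(\hat\phi)=P(b)$. ■

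**Example 9 (Finite dimension).** *If $p=p_{\phi^*}$ with $\|\phi^*\|\le B$, then*

$$KL(p\|p_{\hat\phi})\le C\,\frac{d+BR\beta\log^4(2d)+(1+BR)L}{m}. \tag{6}$$

*For $\mathcal B=\ell_s^d$, the factor $\beta\log^4(2d)$ is replaced by $d^\nu$.*

Here $\epsilon$ depends on neither $p$ nor $B$. The product $m\epsilon$ does not depend on $m$, so the prior proportional to $e^{-m\epsilon\|\phi\|}$ is the same for every sample size. With $\epsilon$ of order $m^{-1/2}$, the prior would have to contract as data arrive.

**Example 10 (Kernels).** *Let $\mathcal B$ be a Hilbert space, $\Sigma\neq0$ the covariance operator of $\psi$, and $d_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Then $(\sqrt{m\lambda d_\lambda},d_\lambda)$ is a budget for every $\lambda>0$. For $p=p_{\phi^*}$ with $\|\phi^*\|\le B$, and with no condition relating $m$ to $\lambda$,*

$$KL(p\|p_{\hat\phi})\le C\Big(\lambda B^2+\frac{d_\lambda+BR\sqrt{d_\lambda}+(1+BR)L}{m}\Big).$$

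To verify this, let $K$ be the Gram matrix of $X$ and take $w=K(K+m\lambda)^{-1}g$. Put $\hat d=\operatorname{tr}K(K+m\lambda)^{-1}$. Diagonalizing $K$ gives $\mathbf E_g|w|^2\le\hat d$ and $\mathbf E_g\|X(g-w)\|^2\le m\lambda\hat d$. Concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ gives $\mathbf E\hat d\le d_\lambda$. Now use $\gamma(k)\le\sqrt k$ and $2B\sqrt{\lambda d_\lambda/m}\le\lambda B^2+d_\lambda/m$ in (5).

## 4 Bounded Weights and the Existence of Witnesses

We first study a Gaussian version of the problem. For $x\in\mathcal B^k$, $a\ge0$ and $c>0$, define

$$\Psi_{a,c}(z)=\min_{\|w\|_\infty\le c}\big\{\|x(z-w)\|+a|w|^2\big\},\qquad W_{a,c}(x)=\mathbf E\,\Psi_{a,c}(g),$$

with $W_{a,c}=0$ for the empty family. The function $\Psi_{a,c}$ is convex and Lipschitz. By the minimax theorem,

$$\Psi_{a,c}(z)=\max_{u\in U}\sum_i\big[z_i\langle u,x_i\rangle-H(\langle u,x_i\rangle)\big],\qquad H(y)=\max_{|w|\le c}\,(wy-aw^2). \tag{7}$$

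### 4.1 Clipping least squares weights

Least squares weights have few large coordinates, but their positions and signs depend on $g$. The triangle inequality would charge $R$ times the excess for each clipped coordinate. The next lemma shows that the clipped parts cancel as well as independent noise does.

We use the Maurey–Pisier inequality [17, Theorem 2.2]. If $r:\mathbb R^k\to\mathbb R^k$ is Lipschitz, $\Psi$ is convex, and $g'$ is an independent copy of $g$, then

$$\mathbf E\Psi\big(r(g)-\mathbf Er(g)\big)\le\mathbf E\Psi\big(\tfrac\pi2\nabla r(g)g'\big),$$

where $\nabla r$ is the Jacobian.

**Lemma 11 (Clipping).** *Let $w:\mathbb R^k\to\mathbb R^k$ be odd and 1-Lipschitz. Put $I=\{i:|w_i(g)|>c/2\}$ and $x_I=(x_i)_{i\in I}$. Then $\#I\le4|w(g)|^2/c^2$ and*

$$W_{a,c}(x)\le\mathbf E\|x(g-w(g))\|+4a\,\mathbf E|w(g)|^2+\tfrac\pi2\,\mathbf E\,W_{0,c/\pi}(x_I).$$

**Proof** The first claim is immediate. Let $\bar w$ be $w$ clipped coordinatewise to $[-c/2,c/2]$, and let $r=w-\bar w$. Adding to $\bar w(g)$ a minimizer for $\Psi_{2a,c/2}(r(g))$ gives

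$$\Psi_{a,c}(g)\le\|x(g-w(g))\|+2a|w(g)|^2+\Psi_{2a,c/2}(r(g)). \tag{8}$$

The map $r$ is odd, so $\mathbf Er(g)=0$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\nabla r=\Pi_IJ$ almost everywhere, where $\Pi_I$ is the coordinate projection onto $I$ and $J=\nabla w$ has operator norm at most one.

Let $g''$ be a further independent copy of $g$. Conditionally on $g$, the vector $Jg'+(\mathrm{Id}-JJ^\top)^{1/2}g''$ is standard Gaussian. The Maurey–Pisier inequality, followed by Jensen's inequality in $g''$, therefore gives

$$\mathbf E\Psi_{2a,c/2}(r(g))\le\mathbf E\Psi_{2a,c/2}\big(\tfrac\pi2\Pi_Ig'\big)\le\tfrac\pi2\,\mathbf EW_{0,c/\pi}(x_I)+2a(c/2)^2\,\mathbf E\#I .$$

In the last step we restricted the weights to be supported on $I$ and used the independence of $I$ and $g'$. Insert this and the bound on $\#I$ into (8). ■

### 4.2 The cost of the clipped coordinates

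For $\ell_s$ norms, Lemma 11 can be applied recursively to its own remainder.

**Lemma 12.** *If $x_1,\dots,x_k$ lie in the unit ball of $\ell_s^d$ and $c>0$, then $W_{0,c}(x)\le32\,k^{\nu-1/4}(d/c^2)^{1/4}$.*

**Proof** Fix $n$. Let $A$ be the least constant that can stand in place of 32 for all $c>0$ and all families of size $k\le n$. It is finite, because $W_{0,c}(x)\le k\,\mathbf E(|g_1|-c)_+\le k/\sqrt c$.

Given $x$ and $c$, put $D_0=kc^2/(4\cdot6^4)$ and $Q=k^{\nu-1/4}(d/c^2)^{1/4}$. We construct an odd 1-Lipschitz map $w$ with

$$\mathbf E|w(g)|^2\le D_0,\qquad\|x(g-w(g))\|\le16\,Q. \tag{9}$$

If $D_0\ge d$, the orthogonal projection onto $(\ker x)^\perp$ has these properties. Otherwise put $\lambda=(12d/D_0)^{1/4}$ and $\sigma_j=(\sum_ix_{ij}^2)^{1/2}$, and let

$$K=\{z\in\mathbb R^k:|(xz)_j|\le\lambda\sigma_j\text{ for all }j\le d\}.$$

Take $w(g)=g-\operatorname{proj}_K(g)$. This map is odd and 1-Lipschitz, since $K$ is closed, convex and symmetric.

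By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus

$$\Pr(g\in K)\ge(1-3/\lambda^4)^d\ge e^{-D_0/2}.$$

By Talagrand's inequality [22], the squared 2-Wasserstein distance of a law from the standard Gaussian is at most twice its relative entropy. Applied to the Gaussian conditioned on $K$, this gives $\mathbf E\operatorname{dist}(g,K)^2\le D_0$.

Next, $\|\sigma\|_s\le k^\nu$. For $s\ge2$ this is the triangle inequality in $\ell_{s/2}$. For $s\le2$ it follows from $\sigma_j^s\le\sum_i|x_{ij}|^s$. Hence $\|x(g-w(g))\|\le\lambda k^\nu=6\cdot48^{1/4}Q\le16Q$, which proves (9).

Apply Lemma 11. We have $\mathbf E\#I\le k/6^4$ and $\nu-1/4\in[1/4,3/4]$. By Jensen's inequality,

$$W_{0,c}(x)\le16Q+\tfrac\pi2A\,(k/6^4)^{\nu-1/4}(\pi^2d/c^2)^{1/4}\le(16+A/2)\,Q .$$

So $A\le16+A/2$, that is, $A\le32$ for every $n$. ■

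For general norms we use a covering bound. A set $Z\subseteq[-1,1]^k$ *$\theta$-shatters* a set of coordinates if there are levels $h_i$ with the following property: for every sign pattern $\sigma$, some $z^\sigma\in Z$ has $\sigma_i(z_i^\sigma-h_i)\ge\theta$ on those coordinates. Let $\operatorname{fat}(\theta)$ be the largest size of such a set. By [1, Lemma 3.5], for $0<\theta<1$ the set $Z$ has a $\theta$-net in the supremum norm, contained in $[-1,1]^k$, of log-cardinality at most

$$C\,(1+\operatorname{fat}(\theta/4))\log^2(2k/\theta). \tag{10}$$

**Lemma 13.** *If $\mathcal B$ is finite dimensional, $x_1,\dots,x_k$ lie in its unit ball, and $0<c\le1$, then $W_{0,c}(x)\le C\beta c^{-2}\log^4(2k/c)$.*

**Proof** Let $Z=\{(\langle u,x_i\rangle)_i:u\in U\}$. By (7),

$$W_{0,c}(x)=\mathbf E\max_{z\in Z}\{\langle g,z\rangle-c\|z\|_1\}.$$

Suppose $Z$ $\theta$-shatters a set of coordinates, and $y$ is supported there with signs $\sigma$. Then $\|xy\|\ge\langle y,z^\sigma-z^{-\sigma}\rangle/2\ge\theta\|y\|_1$. Hence $\operatorname{fat}(\theta)\le\beta/\theta$.

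Put $M=\sqrt{6\log 2k}$, $\zeta=c/(8M)$, and $\theta_j=2^{-j}$ for $1\le j\le N=\lceil\log_2(kM)\rceil$. By Cauchy–Schwarz, the event $\|g\|_\infty>M$ contributes at most $k(2ke^{-M^2/2})^{1/2}\le1$ to the expectation. We work on its complement.

For each $j$, fix a $\zeta\theta_j$-net as in (10), and let $z^j$ be a net point approximating $z$. Assign coordinate $i$ to the first level $j$ with $|z_i^j|\ge\theta_j$, if there is one. Let $y^j$ equal $z^j$ on the coordinates assigned to level $j$, and zero elsewhere.

Unassigned coordinates have $|z_i|\le2\theta_N$, so together they contribute at most 2. For a coordinate assigned to level $j$, we have $\theta_j\le|y_i^j|\le3\theta_j$ and $|z_i-y_i^j|\le\zeta|y_i^j|$. Therefore

$$g_iz_i-c|z_i|\le g_iy_i^j-\frac c2|y_i^j|\le g_iy_i^j-\frac{c}{6\theta_j}(y_i^j)^2 .$$

Let $Y_j$ consist of $0$ and all possible vectors $y^j$. Since $y^j$ is determined by $z^1,\dots,z^j$, summing (10) over these levels gives

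$$\log\#Y_j\le C\beta\log^2(2k/c)/(\zeta\theta_j).$$

For $\lambda=c/(3\theta_j)$ and fixed $y$, the variable $\exp(\lambda\langle g,y\rangle-\lambda^2|y|^2/2)$ has mean one. Jensen's inequality then gives

$$\mathbf E\max_{y\in Y_j}\Big\{\langle g,y\rangle-\frac c{6\theta_j}|y|^2\Big\}\le\frac{\log\#Y_j}{\lambda}\le\frac{C\beta\log^2(2k/c)}{c\,\zeta}.$$

These maxima are nonnegative, so the restriction on $\|g\|_\infty$ can be dropped. Summing over the $N\le C\log 2k$ levels proves the claim. ■

**Corollary 14.** *Let $c=\eta/100$. In each case of Theorem 7, $\mathbf EW_{a,c}(X)\le C_1(\Gamma+aD)$ for all $a>0$, where $C_1$ is absolute.*

**Proof** In case a) we may assume $\tau>0$, since $\tau=0$ follows by taking limits. Let $w(g)$ minimize $\|X(g-w)\|+(\tau/D)|w|^2$ over $\mathbb R^m$. Then $g\mapsto g-w(g)$ is the proximal map of a seminorm, so $w$ is odd and 1-Lipschitz. It is also continuous in $X$.

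Comparison with the weights in Definition 5 gives $\mathbf E\|X(g-w)\|\le2\tau$ and $\mathbf E|w|^2\le2D$. Apply Lemma 11 conditionally on $X$. The function $\gamma$ is nondecreasing and subadditive, so with $n=\lceil D/\eta^2\rceil$,

$$\mathbf EW_{0,c/\pi}(X_I)\le R\,\mathbf E\gamma(\#I)\le R\,(1+\mathbf E\#I/n)\,\gamma(n)\le CR\gamma(n).$$

In cases b) and c), let $w$ be the projection onto $(\ker X)^\perp$. Lemma 11 gives $\mathbf E\#I\le4d/c^2$ and

$$\mathbf EW_{a,c}(X)\le4ad+\tfrac\pi2R\,\mathbf EW_{0,c/\pi}(X_I/R).$$

For b), use Lemma 13 and the concavity of $y\mapsto\log^4(e^3+y)$ on $[0,\infty)$. For c), use Lemma 12 and the concavity of $y\mapsto y^{\nu-1/4}$. ■

### 4.3 Concentration and proof of the main theorem

We need two standard tools. The first is the contraction inequality with an offset [14, Lemma 5]. If $\chi$ is $\Lambda$-Lipschitz and the $\sigma_i$ are independent uniform signs, then for any function $O$,

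$$\mathbf E\sup_u\Big\{\sum_i\sigma_i\chi(z_i(u))+O(u)\Big\}\le\mathbf E\sup_u\Big\{\Lambda\sum_i\sigma_iz_i(u)+O(u)\Big\}.$$

The second is Bousquet's inequality [6]. Let $Z$ be the supremum of $\sum_i\varphi(t_i)$ over a countable class of centered functions with $|\varphi|\le K$ and $m\mathbf E\varphi^2\le\sigma^2$. Then, with probability at least $1-e^{-L}$,

$$Z\le\mathbf EZ+\sqrt{2L(\sigma^2+2K\,\mathbf EZ)}+KL/3 .$$

The processes below are weak\* continuous on the compact metrizable set $U$, so their suprema can be taken over countable sets.

**Proof of Theorem 7** Put

$$c=\frac{\eta}{100},\qquad a=\frac{\Gamma+RL/\eta}{D+L},\qquad V=4a+\frac{2R}c,\qquad\rho=C_1(\Gamma+aD)+VL .$$

Then

$$\rho\le C(\Gamma+RL/\eta),\qquad\rho/a\le C(D+L). \tag{11}$$

The function $H$ in (7) is convex and $c$-Lipschitz. It equals $y^2/(4a)$ for $|y|\le2ac$, and is at least $c|y|/2$ otherwise. Hence $y^2\le VH(y)$ for $|y|\le R$. With $z_i=\langle u,X_i\rangle$, write

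$$S(u)=\sum_iz_i,\qquad\hat H(u)=\sum_iH(z_i),\qquad\bar H(u)=\mathbf E\hat H(u).$$

*Step 1: expectation.* Let $l$ be either the identity or $-H/c$. Both are 1-Lipschitz and vanish at zero. Put $T_l(u)=\sum_i(l(z_i)-\mathbf El(z_i))$ and $\chi=l+2H$. Then

$$T_l-4\bar H=\sum_i\big(\chi(z_i)-\mathbf E\chi(z_i)\big)-2\hat H-2\bar H .$$

Replace the expectations on the right by an independent sample, using Jensen's inequality. The resulting offset is invariant under swapping corresponding points of the two samples, so we may insert random signs. The Lipschitz constant of $\chi$ is at most $1+2c\le2\mathbf E|g_1|$. Contraction, followed by Jensen's inequality in the variables $|g_i|$, yields

$$\mathbf E\sup_U\{T_l-4\bar H\}\le2\,\mathbf E\sup_U\Big\{\sum_i\sigma_i\chi(z_i)-2\hat H\Big\}\le4\,\mathbf E\sup_U\Big\{\sum_ig_iz_i-\hat H\Big\}\le4\rho .$$

The last inequality uses (7) and Corollary 14.

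*Step 2: deviations.* Let $U_\rho=\{u\in U:\bar H(u)\le\rho\}$ and $Z=\sup_{U_\rho}T_l$. Step 1 gives $\mathbf EZ\le8\rho$. In Bousquet's inequality we can take $K=2R\le cV$ and $\sigma^2=V\rho$. Since $VL\le\rho$, we obtain $Z\le10\rho$ with probability at least $1-\delta/2$. Using both choices of $l$, with probability at least $1-\delta$,

$$S(u)\le10\rho\quad\text{and}\quad\bar H(u)-\hat H(u)\le10c\rho\le\rho/2\qquad\text{for all }u\in U_\rho .$$

For $u\in U\setminus U_\rho$, choose $\lambda\in(0,1)$ with $\bar H(\lambda u)=\rho$. Then $S(u)\le10\rho/\lambda$. Convexity gives $\bar H(u)\ge\rho/\lambda$ and $\hat H(u)\ge\rho/(2\lambda)$. So, for both $p_0=p$ and $p_0=p_m$,

$$\frac{S(u)}m\le\frac{10\rho}m+20\,\mathbf E_{p_0}H(\langle u,\psi-\mathbf E_p\psi\rangle)\qquad\text{for all }u\in U. \tag{12}$$

*Step 3: the witness.* Let $\bar X=m^{-1}\sum_iX_i$. For $u\in U$ and $y\in L^2(p_0)$ with $\|y\|_\infty\le20c$, consider

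$$\big\langle u,\bar X-\mathbf E_{p_0}[y(\psi-\mathbf E_p\psi)]\big\rangle+\frac a{20}\mathbf E_{p_0}y^2 .$$

This is affine and weak\* continuous in $u$. It is convex and weakly lower semicontinuous in $y$. Both domains are convex and compact in these topologies. By (12) and the definition of $H$, the minimum over $y$ is at most $10\rho/m$ for every $u$. The minimax theorem [20] therefore provides a single $y$, with $\|y\|_\infty\le\eta/5$, such that

$$\big\|\bar X-\mathbf E_{p_0}[y(\psi-\mathbf E_p\psi)]\big\|\le\frac{10\rho}m,\qquad\mathbf E_{p_0}y^2\le\frac{200\rho}{am}.$$

Let $\bar y=\mathbf E_{p_0}y$, so that $|\bar y|\le1/10$. For estimation, take $v=y-\bar y$. For reweighting, take $v=(\bar y-y)/(1-\bar y)$, so that $1+v=(1-y)/(1-\bar y)$. In both cases $\mathbf E_{p_0}v=0$, $\|v\|_\infty\le\eta/2$, and

$$\mathbf E_{p_0}v^2\le\frac{250\rho}{am},\qquad\|\mathbf E_{p_0}[(1+v)\psi]-b\|\le\frac{12\rho}m .$$

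By (11), $v$ is the required witness when $C_0$ is large enough. Lemma 4 completes the proof. ■

## 5 Optimality of the Tolerance and the Risk

In this section $\dim\mathcal B=d\le m$. We first note that $\ell_s^d$ contains a $k^{\nu-1}$-independent family of some size $k\in[d/2,d]$, and hence has $\beta\ge d^\nu/2$.

For $s\le2$, take the standard basis. For $s\ge2$, let $k$ be the largest power of two not exceeding $d$, and take the columns of a $k\times k$ Hadamard matrix multiplied by $k^{-1/s}$. They satisfy $\|xz\|_s\ge|z|\ge\|z\|_1/\sqrt k$.

**Theorem 15 (Necessary tolerance).** *For both the estimation and the reweighting problem, there are $\psi$, $p$ and a Csiszár divergence of curvature at most 2 at $p_0$ with the following property. With probability at least $1/9$, for every $\epsilon<R\beta/(80m)$, no distribution of finite divergence is feasible and the dual is unbounded.*

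**Proof** Take a $\theta$-independent family with $k\theta=\beta$. Let $\mathcal T=\{0,\dots,k\}$ and $\psi(0)=0$. For $i\ge1$, let $\psi(i)=Rx_i/2$ and $p(i)=1/(4m)$. Any two distributions satisfy

$$\|\mathbf E_r\psi-\mathbf E_{r'}\psi\|\ge\frac{R\theta}2\sum_{i\ge1}|r(i)-r'(i)| .$$

For reweighting, let $f=KL(\cdot\|p_m)$, and call $i\ge1$ bad if it is unobserved. For estimation, let $f$ be $KL(\cdot\|p)$ restricted to $r\le2p$, and call $i\ge1$ bad if it is observed. In either case, each $i$ is bad with probability at least $1/5$. The number of bad points is at most $k$, so it is at least $k/10$ with probability at least $1/9$.

At a bad point, every $r$ with $f(r)<\infty$ differs by at least $1/(4m)$ from the distribution defining $b$. Hence $\|\mathbf E_r\psi-b\|\ge R\beta/(80m)$ for all such $r$. By separation, some unit $\phi$ has $\langle\phi,b-\mathbf E_r\psi\rangle\ge R\beta/(80m)$ for all of them. Then $\mathcal D(\lambda\phi)\to\infty$ as $\lambda\to\infty$. ■

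For estimation with the unrestricted KL divergence and $p\ll q$, the identity (1) alone holds almost surely for every $\epsilon>0$. Indeed, one obtains a Slater point by conditioning $q$ on small neighbourhoods of the observed features and averaging. In that case the content of Theorem 7 lies in (2) and (3). We now show that the resulting risk bound cannot be improved.

**Theorem 16 (Minimax risk).** *Let $B>0$ and $m\ge\max\{d,4d^3/(BR)^2\}$. There are $\psi$ and $q$ such that, for every estimator $\hat\phi$ with values in $\mathcal B^*$, some $\phi^*$ with $\|\phi^*\|\le B$ satisfies*

$$KL(p_{\phi^*}\|p_{\hat\phi})\ge\frac{d+BR\beta}{Cm}$$

*with probability at least $1/32$ under $p_{\phi^*}$. For $\mathcal B=\ell_s^d$, the bound holds with $d^\nu$ in place of $\beta$ as soon as $m\ge\max\{d,4d^{3-2\nu}/(BR)^2\}$.*

**Proof** We use Assouad's method [23]. Take a $\theta$-independent family of size $k$, and put $\alpha=BR\theta/2$. We show that if $\alpha^2\ge k/m$, the risk is at least $k(1+\alpha)/(Cm)$ with the stated probability.

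Let $\mathcal T=\{0,\pm1,\dots,\pm k\}$, with $\psi(0)=0$ and $\psi(\pm i)=\pm Rx_i/2$. Let $q(\pm i)=\omega$ and $q(0)=1-2k\omega$. Writing $\alpha_i(\phi)=R\langle\phi,x_i\rangle/2$, we have

$$p_\phi(\pm i)=\frac{\omega e^{\pm\alpha_i(\phi)}}{Z(\phi)},\qquad Z(\phi)=1-2k\omega+2\omega\sum_i\cosh\alpha_i(\phi)\ge1 .$$

By the Hahn–Banach theorem, for each $\sigma\in\{\pm1\}^k$ there is $\phi_\sigma$ with $\|\phi_\sigma\|\le B$ and $\alpha_i(\phi_\sigma)=\sigma_i\alpha$. Under $p_{\phi_\sigma}$, all pairs $\{\pm i\}$ have the same mass, which does not depend on $\sigma$. By continuity, we can choose $\omega\in(0,1/(2k))$ to make this mass

$$\rho=\frac1{2m\min(1,\alpha^2)}\le\frac1{2k}.$$

Then $p_{\phi_\sigma}(0)\ge1/2$, and so $Z(\phi_\sigma)\le2$.

Call $i$ an error if $\sigma_i\alpha_i(\hat\phi)\le0$, and let $N$ be the number of errors. The chain rule and Pinsker's inequality on each pair give

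$$KL(p_{\phi_\sigma}\|p_{\hat\phi})\ge\tfrac12N\rho\tanh^2\alpha .$$

For $\alpha\ge4$ we use a second bound. Write the divergence as the sum over $\mathcal T$ of the nonnegative terms $p_{\phi_\sigma}\log(p_{\phi_\sigma}/p_{\hat\phi})-p_{\phi_\sigma}+p_{\hat\phi}$. At an error, the point $\sigma_ii$ has true mass at least $\rho/2$ and likelihood ratio at least $e^\alpha/2$. Its term is therefore at least $(\rho/2)(\alpha-\log2-1)\ge\rho\alpha/4$. Together, the two bounds give

$$KL(p_{\phi_\sigma}\|p_{\hat\phi})\ge\frac{N\rho\min(\alpha,\alpha^2)}C\ge\frac{N(1+\alpha)}{Cm}.$$

If two sign vectors differ in one coordinate, the Hellinger affinity of their distributions is

$$1-\rho(1-1/\cosh\alpha)\ge1-1/(2m).$$

The $m$-fold products thus have affinity at least $1/2$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least $1/8$. Averaging over $\sigma$ gives $\mathbf EN\ge k/16$. Since $N\le k$, some $\sigma$ has $\Pr(N\ge k/32)\ge1/32$. This proves the intermediate claim.

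Apply it to an Auerbach basis, which is $(1/d)$-independent, and to a family with $k\theta=\beta$. Both have $\theta\ge1/d$, so $\alpha^2\ge k/m$. The larger of the two resulting bounds proves the first assertion. For $\ell_s^d$, use the family described at the start of this section. ■

For $s\ge2$, the condition $m\gtrsim d^2/(BR)^2$ says exactly that $d/m\lesssim BR/\sqrt m$. So for these norms, at a fixed small $\delta$, the bound of Example 9 is optimal throughout the range in which it improves on $BR/\sqrt m$.

## 6 Conclusion

The duality between divergence minimization and penalized inference holds well below the tolerance that makes the true distribution feasible. In finite dimension the correct order is $1/m$, with a coefficient determined by the geometry of the norm. At this tolerance, approximate maximum entropy is MAP estimation under a fixed prior, and its risk matches the lower bound for estimators in the model.

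The upper and lower bounds agree up to absolute constants for $\ell_s$ norms, and up to $\log^4(2d)$ for general norms. We have not determined the best power of this logarithm or optimized the constants. Lower bounds in infinite dimension, and conditional models with random design, are left open.
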